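# Dimension bounds for the duality identity of Hoffman constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the identity of Peña, Vera and Zuluaga between the Hoffman constants of box-constrained feasibility problems has no irreducible extension to polytopes of high dimension. Let $R,Q\subseteq\mathbb R^n$ be full-dimensional polytopes, where $R$ is not linearly equivalent to a product, and consider the problems

$$
\begin{array}{r}Ax=b\\ x\in R\end{array}
\qquad\text{and}\qquad
\begin{array}{r}c-A^{\mathsf T}y\in Q\;\;\;\\ y\in\mathbb R^m.\end{array}
$$

If $n\ge 29$, there is a convergent sequence of matrices along which one Hoffman constant stays bounded and the other tends to infinity. The same holds for $n\ge5$ if one of the polytopes is centrally symmetric, and for $n\ge3$ if both are. The last two thresholds are sharp. In particular, a truncated four-dimensional simplex and a zonotope satisfy the identity for all matrices and all norms. As a consequence, every pair of full-dimensional polytopes satisfying the identity is, in suitable coordinates, a product of segments, polygons, and at most one further pair of dimension at most 28.

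## 1 Introduction

Hoffman constants relative to a reference polyhedron govern the linear convergence of several first-order methods, including restarted primal-dual algorithms [1] and conditional gradient algorithms [7]. They originate in Hoffman's theorem [9] that the distance to the solution set of a feasible linear system is at most a constant times the residual. Exact characterizations of the relative constants appear in [12].

Peña, Vera and Zuluaga [13] discovered a symmetry among these constants. Suppose $A\in\mathbb R^{m\times n}$ and $S\subseteq\mathbb R^m$ is a linear subspace. They proved that the problems

$$
\begin{array}{r}Ax-b\in S\\ x\in R\end{array}
\qquad\text{and}\qquad
\begin{array}{r}c-A^{\mathsf T}y\in Q\;\;\\ y\in S^\perp\end{array}
\tag{1}
$$

have the same Hoffman constant when $R=Q$ is a box. They also conjectured that other non-conic reference sets admit such identities. This paper addresses the following question.

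> How different from a box can a reference polytope be if the two constants in (1) are to agree, or even to stay within a bounded factor of each other, for all $A$?

Among full-dimensional polytopes, the answer depends on the dimension. In low dimension the conjecture holds with some unexpected examples: every polygon, the gyrobifastigium, the truncated tetrahedron paired with the rhombic dodecahedron, and a four-dimensional analogue of that pair. Our main result (Theorem 2) is that the examples stop. Apart from products, there are none above dimension 28. If one of the two polytopes is centrally symmetric, as the unit ball of a polyhedral norm is, there are none above dimension four.

The proof begins with a reduction to a condition on face directions (Theorem 1). This step uses parametric linear programming, in the manner of the sharp Lipschitz constants of Li [10]. The condition is a weakening of the definition of a belt polytope (see [6]). It involves unions of normal cones of parallel faces, which Buffière and Pournin [3] studied for edges of 3-polytopes under the name aggregated cones.

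The main work is to bound the dimension of the polytopes that meet this condition. If both are centrally symmetric, their face directions are closed under sums and intersections, and the bound is a classical consequence of the Sylvester–Gallai theorem. In general both closure properties can fail. We show that they fail by at most one dimension, and we combine this with Hansen's extension [8] of the Sylvester–Gallai theorem.

### 1.1 Overview of main results

Throughout, $R,Q\subseteq\mathbb R^n$ are full-dimensional polytopes. Following [13], the solution mappings of (1) are

$$
P_{A,R,S}(b)=\{x\in R: Ax-b\in S\},\qquad
P_{A^{\mathsf T},S^\perp,-Q}(c)=\{y\in S^\perp: c-A^{\mathsf T}y\in Q\}.
$$

The Hoffman constant $\mathcal H(\Phi)$ of a polyhedral mapping $\Phi$ is the least $H\ge0$ such that

$$
\operatorname{dist}(v,\Phi(u))\le H\cdot\operatorname{dist}(u,\Phi^{-1}(v))
\quad\text{for all }u\in\operatorname{dom}\Phi,\ v\in\operatorname{Im}\Phi .
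$$

The first mapping is measured with norms $\|\cdot\|$ on $\mathbb R^n$ and $\mathbb R^m$, and the second with the dual norms $\|\cdot\|^*$. For $S=\{0\}$ we abbreviate

$$
p(A)=\mathcal H(P_{A,R,\{0\}}),\qquad q(A)=\mathcal H(P_{A^{\mathsf T},\mathbb R^m,-Q}).
$$

Call $(R,Q)$ a *Hoffman pair* if $\mathcal H(P_{A,R,S})=\mathcal H(P_{A^{\mathsf T},S^\perp,-Q})$ for all $m$, $A$, $S$ and all norms. Say that $(R,Q)$ has an *unbounded gap* if there is a convergent sequence of matrices $A_j$ along which one of $p(A_j),q(A_j)$ stays bounded and the other tends to infinity. The latter property does not depend on the norms. A polytope is *irreducible* if it is not linearly equivalent to a product of two polytopes of positive dimension.

For irreducible $R$ we prove the following (Corollary 1 and Examples 1 and 2).

| Assumption | Every pair has an unbounded gap for | A Hoffman pair exists for |
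|---|---|---|
| $R$ and $Q$ centrally symmetric | $n\ge3$ | $n\le2$ |
| $R$ or $Q$ centrally symmetric | $n\ge5$ | $n\le4$ |
| No symmetry assumed | $n\ge29$ | $n\le4$ |

The first two rows are sharp. We do not determine the exact threshold in the third. Corollary 2 gives the resulting description of all Hoffman pairs, irreducible or not.

## 2 Hoffman pairs

This section translates the identity into geometry, describes its behavior under products, and constructs the examples.

Faces are nonempty and include the polytope itself. For a face $F$ of $R$, let $L_F=\operatorname{span}(F-F)$ be its *face space* and let $N_F\subseteq L_F^\perp$ be its closed outer normal cone. Write $\mathcal L(R)$ for the set of face spaces. Every face space is spanned by edge directions and is an intersection of facet directions. Let $\lambda_R(y)$ be the face space of the face on which $\langle y,\cdot\rangle$ is maximized. For a subspace $L$, put

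$$
C_R(L)=\bigcup_{F:\,L_F=L}N_F .
$$

The polytope $R$ is a *belt polytope* if $C_R(L)=L^\perp$ for all $L\in\mathcal L(R)$. Equivalently, its normal fan is the fan of a hyperplane arrangement. Zonotopes are examples [6].

Call $R$ *half-belt* if $C_R(L)\cup-C_R(L)=L^\perp$ for all $L\in\mathcal L(R)$. A centrally symmetric half-belt polytope is a belt polytope. The half-belt property is equivalent to

$$
L\in\mathcal L(R),\ y\in L^\perp\quad\Longrightarrow\quad L\subseteq\lambda_R(y)\ \text{ or }\ L\subseteq\lambda_R(-y).
\tag{2}
$$

Indeed, $y\in C_R(L)$ implies $L\subseteq\lambda_R(y)$. The converse holds for the dense set of $y\in L^\perp$ that are orthogonal to no edge direction outside $L$, and $C_R(L)$ is closed.

**Theorem 1.** *Suppose $R,Q\subseteq\mathbb R^n$ are full-dimensional polytopes. If*

$$
R\text{ and }Q\text{ are half-belt}\quad\text{and}\quad\mathcal L(Q)=\{L^\perp:L\in\mathcal L(R)\},
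\tag{3}
$$

*then $(R,Q)$ is a Hoffman pair. Otherwise it has an unbounded gap.*

The proof uses the following formulas. Call a subspace *basic* for $A$ if $A$ maps it bijectively onto $\mathbb R^m$.

**Lemma 1.** *Suppose $A\in\mathbb R^{m\times n}$ has rank $m\geq 1$. With $F$ and $G$ ranging over the faces of $R$ and $Q$ respectively,*

$$
p(A)=\max\{\|y\|^*:\ L_F\text{ basic},\ c-A^{\mathsf T}y\in N_F,\ \|c\|^*\le1\},
\tag{4}
$$

$$
q(A)=\max\{\|x\|:\ L_G^\perp\text{ basic},\ x\in N_G,\ \|Ax\|\le1\}.
\tag{5}
$$

*Proof.* Both solution mappings have compact convex values and full-dimensional convex domains. By definition, each Hoffman constant is the Lipschitz constant of the mapping on its domain for the Hausdorff distance. The Hausdorff distance between compact convex sets is the largest difference of their support functions on the dual unit ball. Hence $p(A)$ and $q(A)$ are the largest Lipschitz constants of the piecewise linear functions

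$$
\sigma_c(b)=\max\{\langle c,x\rangle:x\in R,\ Ax=b\},\qquad
\tau_b(c)=\max\{\langle b,y\rangle:c-A^{\mathsf T}y\in Q\},
$$

over $\|c\|^*\le1$ and $\|b\|\le1$ respectively. It remains to identify the gradients of their full-dimensional pieces.

Suppose $L_F$ is basic and $s=c-A^{\mathsf T}y\in N_F$. On the open set $A(\operatorname{ri}F)$ we have $\sigma_c(b)=\max_R\langle s,\cdot\rangle+\langle y,b\rangle$, so $y$ is a gradient. Conversely, take a generic $b\in A(R)$ and an optimal vertex of the feasible set. This vertex lies in the relative interior of a face $F$. Since it is a vertex, $L_F\cap\ker A=\{0\}$. Since $b$ is generic, $A(L_F)=\mathbb R^m$. Linear programming duality gives $y$ with $c-A^{\mathsf T}y\in N_F$. This proves (4).

Next, $L_G^\perp$ is basic exactly when $L_G\oplus\operatorname{Im}A^{\mathsf T}=\mathbb R^n$. Suppose this holds, $x\in N_G$, and $Ax=-b$. On the open set $\operatorname{ri}G+\operatorname{Im}A^{\mathsf T}$ we have $\tau_b(c)=\max_Q\langle x,\cdot\rangle-\langle x,c\rangle$, so $-x$ is a gradient. As before, an optimal vertex for a generic $c$ shows that every gradient arises in this way. This proves (5). ∎

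*Proof of Theorem 1.* Suppose (3) holds. Replace $\mathbb R^m$ by $\mathbb R^m/S$ with the quotient norm, whose dual space is $S^\perp$. Then restrict to the range of $A$. On the dual side, this restriction factors out $\ker A^{\mathsf T}$, under which all solution sets are invariant. Neither step changes the two constants. Thus we may assume that $S=\{0\}$ and that $A$ has full row rank. In rank zero both constants vanish.

For a basic $L\in\mathcal L(R)$, let $B_L:\mathbb R^m\to\mathbb R^n$ be the inverse of $A|_L$. Then $c-A^{\mathsf T}y\in L^\perp$ if and only if $y=B_L^{\mathsf T}c$. By (3) and the symmetry of norms, the cones in (4) and (5) can be replaced by their spans. Therefore

$$
p(A)=\max_L\|B_L^{\mathsf T}\|^*=\max_L\|B_L\|=q(A).
$$

For a box and Euclidean norms, this common value is the familiar formula for the chi measure [4].

Now suppose $(R,Q)$ has no unbounded gap. Fix $0<m<n$, and let $\mathcal K$ be the finite set of $m$-dimensional subspaces of the form $L_F$ or $L_G^\perp$. Fix $L\in\mathcal K$. Call a nonzero $\bar x\in L$ *admissible* if it lies in no other member of $\mathcal K$. Call a nonzero $\bar s\in L^\perp$ *admissible* if it is orthogonal to no other member of $\mathcal K$.

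Take admissible $\bar x$ and $\bar s$. For every $L'\in\mathcal K$, the image of $L'\cap\bar s^\perp$ in $\bar s^\perp/\mathbb R\bar x$ has dimension $m-1$. Choose a common complement of these images, and let $W\subseteq\bar s^\perp$ be its preimage. Then $\dim W=n-m$ and

$$
W\cap L=\mathbb R\bar x,\qquad W+L=\bar s^\perp,\qquad W\cap L'=\{0\}\ \text{ for }L'\in\mathcal K\setminus\{L\}.
$$

Choose $A\in\mathbb R^{m\times n}$ with kernel $W$, and matrices $A_j\to A$ for which $L$ is basic. Every $L'\ne L$ in $\mathcal K$ is basic for $A$, so its contributions to (4) and (5) stay bounded. We claim that

- $p(A_j)\to\infty$ if $\bar s\in\pm C_R(L)$, and otherwise $p(A_j)$ is bounded;
- $q(A_j)\to\infty$ if $\bar x\in\pm C_Q(L^\perp)$, and otherwise $q(A_j)$ is bounded.

Here $\pm C$ means $C\cup-C$.

For the first claim, suppose after a change of sign that $\bar s\in N_F$ with $L_F=L$. Write $\bar s=-A^{\mathsf T}\bar y$ and put $c_j=(A_j-A)^{\mathsf T}\bar y$. Then $c_j-A_j^{\mathsf T}\bar y=\bar s$ and $c_j\to0$, so (4) gives $p(A_j)\to\infty$. Conversely, suppose $p(A_j)$ is unbounded. Normalizing $y$ in (4) and passing to a limit gives $y\ne0$ with $-A^{\mathsf T}y\in C_R(L)$. This vector is orthogonal to $W+L$, so it is a nonzero multiple of $\bar s$.

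For the second claim, $A_j\bar x\to0$ and (5) give the divergence. Conversely, if $q(A_j)$ is unbounded, the same limiting argument gives a nonzero vector in $C_Q(L^\perp)\cap W\subseteq\mathbb R\bar x$.

Since there is no unbounded gap, $\bar s\in\pm C_R(L)$ is equivalent to $\bar x\in\pm C_Q(L^\perp)$ for all admissible $\bar s$ and $\bar x$. Because $L\in\mathcal K$, one of these two sets contains an admissible vector. Hence each contains all admissible vectors of its ambient subspace, and by closedness they equal $L^\perp$ and $L$ respectively. The subspaces $\{0\}$ and $\mathbb R^n$ satisfy these conditions automatically, so (3) follows. ∎

Thus (3) characterizes Hoffman pairs. In particular, $(Q,R)$ is a Hoffman pair whenever $(R,Q)$ is. So is $(TR,T^{-\mathsf T}Q)$ for every invertible $T$. We call the latter operation a *change of coordinates*.

**Lemma 2.**

*(a) A product $(R_1\times\dots\times R_r,\ Q_1\times\dots\times Q_r)$ of pairs $(R_i,Q_i)$ is a Hoffman pair if and only if every $(R_i,Q_i)$ is a Hoffman pair, at most one $R_i$ is not a belt polytope, and at most one $Q_i$ is not a belt polytope.*

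*(b) After a change of coordinates, every Hoffman pair is a product of Hoffman pairs of irreducible polytopes. In a Hoffman pair, $R$ is irreducible if and only if $Q$ is.*

*Proof.* (a) The face spaces of a product are the products of face spaces, and $C_R(\prod L_i)=\prod C_{R_i}(L_i)$. Thus the condition on face spaces in (3) holds if and only if it holds in each factor. Also, the half-belt property passes to factors and is preserved under products with belt polytopes.

Suppose $R_1$ and $R_2$ are not belt polytopes. Choose $L_i\in\mathcal L(R_i)$ and $y_i\in L_i^\perp\setminus C_{R_i}(L_i)$ for $i=1,2$, and let the other $L_i$ be the whole spaces. Neither $(y_1,-y_2,0,\dots,0)$ nor its negative lies in $C_R(\prod L_i)$, so $R$ is not half-belt. The same applies to $Q$.

(b) Suppose the edge directions of $R$ lie in the union of two complementary nonzero subspaces. Make these subspaces coordinate blocks. Each facet direction is spanned by edge directions, so it contains one of the blocks. Hence each facet normal lies in a block, and $R$ is a product. By (3), these normals are the edge directions of $Q$, so $Q$ is a product over the same blocks. The argument is symmetric in $R$ and $Q$, and we iterate it using (a). ∎

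This proof also shows that a polytope is irreducible exactly when the matroid of its edge directions is connected.

**Example 1.** Every polygon $R$ is half-belt. If $Q$ is its rotation by a right angle, then (3) holds. The pair is irreducible unless $R$ is a parallelogram. A regular hexagon gives an irreducible pair in which both polytopes are centrally symmetric. In dimension one, any two segments form a Hoffman pair.

**Example 2.** Let $n\in\{3,4\}$, and identify $V=\{x\in\mathbb R^{n+1}:\sum_i x_i=0\}$ isometrically with $\mathbb R^n$. Let $R$ be the truncated simplex

$$
\Big\{x\in[0,1]^{n+1}:\ \sum_i x_i=\tfrac32\Big\},
$$

translated into $V$. Let $Q$ be the orthogonal projection of $[0,1]^{n+1}$ onto $V$. For $n=3$ these are the truncated tetrahedron and the rhombic dodecahedron.

The nonzero face spaces of $R$ are

$$
L_I=\{x\in V:x_j=0\text{ for }j\notin I\},\qquad |I|\ge2 .
$$

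The polytope $Q$ is a zonotope, so it is a centrally symmetric belt polytope. Its face spaces are the spans of subsets of its $n+1$ generators. The generators indexed outside $I$ span $L_I^\perp\cap V$, so the condition on face spaces in (3) holds.

To see that $R$ is half-belt, take $y\in L_I^\perp\cap V$. Then $y$ has a constant value $\gamma$ on $I$. At most three indices lie outside $I$. After replacing $y$ by $-y$ if necessary, at most one of them has $y_j>\gamma$. Set $x_j=1$ at that index, if it exists, and $x_j=0$ at the other indices outside $I$. The coordinates in $I$ must then sum to $\frac12$ or $\frac32$, and both numbers lie strictly between $0$ and $|I|$. We obtain a face with face space $L_I$. Its points maximize $\sum_j(y_j-\gamma)x_j$ over the whole cube, so $y$ lies in its normal cone.

Thus $(R,Q)$ is a Hoffman pair. It is irreducible because the edge directions $e_i-e_j$ form the connected matroid of a complete graph.

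The next example has the same reference set in both problems, as the box identity does.

**Example 3.** Let $R=Q$ be the following affine gyrobifastigium:

$$
\{x\in\mathbb R^3:\ |x_1|\le1,\ |x_2|\le1,\ |x_2|-1\le x_3\le1-|x_1|\}.
$$

It is the Minkowski sum of the triangles $\operatorname{conv}\{\pm e_1,e_3\}$ and $\operatorname{conv}\{\pm e_2,-e_3\}$. Its edge directions and its facet normals give the same six lines, spanned by $e_1$, $e_2$, $e_3\pm e_1$ and $e_3\pm e_2$. If $y$ is orthogonal to an edge of one triangle, then $y$ or $-y$ attains its maximum over that triangle along the whole edge. Hence (2) holds for edge directions, and it is automatic for the other face spaces. So $(R,R)$ is a Hoffman pair. The polytope is not a prism, so it is irreducible. It has triangular facets, so it is not a belt polytope.

## 3 Irreducible Hoffman pairs

This section proves that irreducible Hoffman pairs exist only in bounded dimension.

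**Theorem 2.** *Suppose $(R,Q)$ is a Hoffman pair of full-dimensional polytopes in $\mathbb R^n$ and $R$ is irreducible.*

*(a) If both $R$ and $Q$ are belt polytopes, then $n\le2$.*

*(b) If one of them is a belt polytope, then $n\le4$.*

*(c) In all cases, $n\le28$.*

Together with Theorem 1, this gives the lower bound.

**Corollary 1.** *Suppose $R,Q\subseteq\mathbb R^n$ are full-dimensional polytopes and $R$ is irreducible. Then $(R,Q)$ has an unbounded gap in each of the following cases:*

- *$n\ge29$;*
- *$n\ge5$ and one of $R,Q$ is centrally symmetric;*
- *$n\ge3$ and both are centrally symmetric.*

Examples 2 and 1 show that the thresholds 5 and 3 cannot be lowered.

**Corollary 2.** *Two full-dimensional polytopes form a Hoffman pair if and only if, after a change of coordinates, the pair is a product of*

1. *pairs of segments,*
2. *pairs of belt polygons whose sets of edge directions differ by a rotation through a right angle, and*
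3. *at most one further Hoffman pair, of dimension at most $28$.*

*If one of the two polytopes is centrally symmetric, the further pair can be taken of dimension at most $4$. If both are, it can be omitted.*

*Proof.* Such products are Hoffman pairs by Lemma 2(a). Conversely, decompose a Hoffman pair into irreducible factors. By Theorem 2(a), the factors consisting of two belt polytopes are of type 1 or 2. By Lemma 2(a), at most two other factors occur. If there are two, each contains a belt polytope, so their total dimension is at most $8$. If there is one, its dimension is at most $28$. Finally, the factors of a centrally symmetric half-belt polytope are belt polytopes, which gives the last two assertions. ∎

For the rest of the section, an *edge* or a *facet* means a face space of dimension $1$ or $n-1$ respectively. We identify an edge with a vector that spans it. A *flat* is a subspace spanned by edges, and a subspace *misses* an edge if it does not contain it. These terms refer to $R$ unless stated otherwise.

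The proof of Theorem 2 relies on two known facts and two lemmas.

**Fact 1** (Hansen [8]; see also [5]). Every flat of dimension $d\ge3$ contains a flat $L$ of dimension $d-2$ and an edge $e\notin L$ such that $e$ is the only edge of $L\oplus\mathbb Re$ outside $L$. Consequently (Bonnice and Edelstein [2]), if $n\ge2k-1$, there are $k$ independent edges whose span contains no other edge.

**Fact 2** ([11, Chapter 4]). Any two distinct elements of a connected matroid lie in a common circuit and in a common cocircuit. Thus, if the edges in a $d$-dimensional flat form a connected matroid, any two of them belong to a minimal dependent set of edges. Also, some $(d-1)$-dimensional subflat misses both.

The first lemma says that the face spaces are nearly closed under sums and intersections.

**Lemma 3.** *Suppose $(R,Q)$ is a Hoffman pair.*

*(a) Every flat $Y$ contains face spaces $Y_1,Y_2$ such that each face space in $Y$ lies in $Y_1$ or in $Y_2$. In particular, $Y=Y_1+Y_2$. If $R$ is a belt polytope, then $Y$ is a face space.*

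*(b) Every flat $Y$ lies in a face space of dimension at most $\dim Y+1$.*

*(c) Every intersection $Z$ of face spaces contains a face space of dimension at least $\dim Z-1$. In particular, $Z$ contains an edge if $\dim Z\ge2$.*

*(d) For every vector $x$ there are two face spaces containing $x$ such that each face space containing $x$ contains one of them.*

*Proof.* (a) Call $y\in Y^\perp$ *generic* if it is orthogonal to no edge outside $Y$. Fix such a $y$. The spaces $Y_1=\lambda_R(y)$ and $Y_2=\lambda_R(-y)$ are spanned by edges orthogonal to $y$, so they lie in $Y$. Now apply (2). If $R$ is a belt polytope, then $Y_1$ contains every edge in $Y$, so $Y_1=Y$.

(b) We may assume that $Y$ is not a face space and that $\dim Y^\perp\ge2$. Then $Y_1$ and $Y_2$ are the two maximal face spaces in $Y$. It follows that $\lambda_R(z)\in\{Y_1,Y_2\}$ for every generic $z$.

The nongeneric vectors form finitely many hyperplanes of $Y^\perp$, namely $(Y+\mathbb Re)^\perp$ for edges $e\notin Y$. Join $y$ to $-y$ by a polygonal path in $Y^\perp$ that meets these hyperplanes finitely often and avoids the intersection of any two distinct ones.

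For $i=1,2$, the set $\{z:Y_i\subseteq\lambda_R(z)\}$ is a finite union of normal cones and hence closed. These two sets cover the path, and each meets it. Since the path is connected, some point $z$ on it satisfies

$$
\lambda_R(z)\supseteq Y_1+Y_2=Y .
$$

By the choice of path, all edges orthogonal to $z$ lie in a single space $Y+\mathbb Re$. Therefore $\lambda_R(z)\subseteq Y+\mathbb Re$.

(c) By (3), $Z^\perp$ is a flat of $Q$. Apply (b) to the pair $(Q,R)$ and take orthogonal complements.

(d) Take $\lambda_Q(x)^\perp$ and $\lambda_Q(-x)^\perp$, and apply (2) to $Q$. ∎

*Proof of Theorem 2(a).* By Lemma 3(a), applied to both $R$ and $Q$, all flats and all intersections of face spaces are face spaces. If $n\ge3$, Fact 1 gives a two-dimensional flat with exactly two edges. Fact 2 gives an $(n-1)$-dimensional flat that misses both. The intersection of these flats is a third edge, a contradiction. ∎

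*Proof of Theorem 2(b).* By symmetry and Lemma 2(b), we may assume that $R$ is a belt polytope. Then every flat is a face space. Suppose $n\ge5$.

**Step 1.** *There is no flat $X=X_1\oplus X_2$, with $X_1,X_2$ two-dimensional flats, whose edges all lie in $X_1\cup X_2$.*

Suppose there is one. By Fact 2, some $(n-1)$-dimensional flat $H$ misses an edge of $X_1$ and an edge of $X_2$. Then $H$ contains at most one edge of each $X_i$. By Fact 2 again, some $(n-1)$-dimensional flat $H'$ misses these remaining edges. The space $X\cap H\cap H'$ has dimension at least two and contains no edge. This contradicts Lemma 3(c).

**Step 2.** *Reduction to $n=5$.*

Take $L$ and $e$ from Fact 1, with $\dim L=n-2$. Suppose $L$ contains a flat $X_1\oplus\mathbb Re'$, where $X_1$ is a two-dimensional flat and $e'$ is the only edge of $X_1\oplus\mathbb Re'$ outside $X_1$. Then $X_1$ and $X_2=\operatorname{span}\{e,e'\}$ contradict Step 1.

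If $n\ge6$, Fact 1 applied within $L$ provides such a flat. If $n=5$ and the edges in $L$ form a disconnected matroid, then $L$ itself is such a flat. Hence $n=5$, $\dim L=3$, and the edges in $L$ form a connected matroid.

**Step 3.** *The case $n=5$.*

By Facts 1 and 2, $L$ contains a two-dimensional flat $L_1$ with exactly two edges, and a two-dimensional flat $L_2$ that misses both. The line $\ell=L_1\cap L_2$ is not an edge.

Fix $j\in\{1,2\}$. Every four-dimensional flat $H$ with $H\cap L=L_j$ contains $e$. Otherwise $H\cap(L_{3-j}\oplus\mathbb Re)$ would have dimension two and contain no edge, contrary to Lemma 3(c).

Let $E$ be the set of edges outside $L\oplus\mathbb Re$. Suppose $f,f'\in E$ and $L+\mathbb Rf\ne L+\mathbb Rf'$. The preceding observation applies to $H=L_j+\operatorname{span}\{f,f'\}$ and gives

$$
L_j+\operatorname{span}\{e,f\}=H=L_j+\operatorname{span}\{e,f'\}.
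$$

The spaces $L+\mathbb Rf$ for $f\in E$ are not all equal. If they were, $e$ would be the only edge outside a hyperplane, and $R$ would be reducible. It follows that $H_j=L_j+\operatorname{span}\{e,f\}$ is the same for all $f\in E$.

Let $M$ be the flat spanned by the edges outside $L$. Then $M\subseteq H_1\cap H_2$ and $H_j\cap L=L_j$, so $M\cap L\subseteq\ell$. Irreducibility gives $M\cap L\ne\{0\}$. Thus any two of the face spaces $L_1,L_2,M$ intersect exactly in $\ell$. By Lemma 3(d), two of them contain a common face space that contains $\ell$. That face space equals $\ell$, so $\ell$ is an edge, a contradiction. ∎

Without the belt assumption, the flats supplied by Fact 2 need not be face spaces. The next lemma replaces Step 1.

A *frame* is a set of independent edges $e_1,\dots,e_k$ whose span $X$ is a face space containing no other edge. A face with face space $X$ is a parallelotope, since each of its facet directions is spanned by some of the $e_i$. Hence every subset of a frame is a frame. Write $X_I=\operatorname{span}\{e_i:i\in I\}$. A frame is *split* if no facet misses two of its edges.

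**Lemma 4.** *Suppose $(R,Q)$ is a Hoffman pair.*

*(a) Every frame with $k\ge3$ edges contains a split frame with $k-2$ edges.*

*(b) If a split frame spans $X$, then every face space meets $X$ in some $X_I$.*

*(c) If $R$ is irreducible, then for every split frame some $(n-1)$-dimensional flat misses all its edges.*

*Proof.* (a) If the frame is split, there is nothing to prove. Otherwise some facet $H$ misses two of its edges, say $e_1,e_2$. Delete them. Suppose a facet $H'$ missed two remaining edges, say $e_3,e_4$. Then $X_{\{1,2,3,4\}}\cap H\cap H'$ would have dimension at least two and contain no edge, contrary to Lemma 3(c).

(b) This holds for facets by definition, and every face space is an intersection of facets.

(c) Choose an $(n-1)$-dimensional flat $Y$ containing as few edges of the frame as possible. Suppose $e_1\in Y$. By Fact 2, there is a minimal dependent set $C$ of edges containing $e_1$ and an edge outside $Y$. Extend the independent set $C\cap Y$ to a basis of $Y$ consisting of edges. Remove $e_1$ from this basis, and let $Z$ be the span of the rest.

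In the plane $\mathbb R^n/Z$, the dependence on $C$ expresses $e_1$ as a combination of edges outside $Y$. None of these is parallel to $e_1$ in that plane, so two of them are not parallel to each other. Hence $Z$ lies in three distinct $(n-1)$-dimensional flats $Y,Y',Y''$.

By the choice of $Y$, each of $Y'$ and $Y''$ contains an edge of the frame outside $Z$. Call these $e_2$ and $e_3$. The images of $e_1,e_2,e_3$ in $\mathbb R^n/Z$ are pairwise independent. Therefore $Z$ contains a combination of them with all three coefficients nonzero.

By Lemma 3(b), $Z$ lies in a face space of dimension at most $n-1$. By (b), that face space contains $e_1,e_2,e_3$. But these edges together with $Z$ span $\mathbb R^n$, a contradiction. ∎

*Proof of Theorem 2(c).* Suppose $n\ge29$. We construct a split frame of $R$, derive from it a frame of $Q$, and show that the two are incompatible.

**Step 1.** *A split frame of $R$.*

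By Fact 1, there are 15 independent edges whose span contains no other edge. By Lemma 3(a), at least eight of them form a frame. Lemma 4(a) then gives a split frame $e_1,\dots,e_6$. Let $X$ be its span.

By Lemma 4(c), some $(n-1)$-dimensional flat $Y$ misses all six edges. Use Lemma 3(a) to write $Y=Y_1+Y_2$ with $Y_1,Y_2$ face spaces. Lemma 4(b) gives $Y_1\cap X=\{0\}$.

**Step 2.** *A frame of $Q$.*

We first find a face space $K\supseteq Y_1$ with $K\oplus X=\mathbb R^n$. Let $T$ be the tangent cone of $R$ at a face with face space $Y_1$. Its lineality space is $Y_1$, and each of its faces spans a face space containing $Y_1$. For a generic $u\in T$, the polyhedron $T\cap(u+X)$ is nonempty and contains no line, so it has a vertex. Let $K$ be the span of the smallest face of $T$ containing this vertex. The vertex property gives $K\cap X=\{0\}$, and genericity gives $K+X=\mathbb R^n$.

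Write the projection onto $X$ along $K$ as

$$
\pi(x)=\sum_{i=1}^6\langle t_i,x\rangle e_i .
$$

By (3), $K^\perp$ is a face space of $Q$, and its edges are the normals of the facets of $R$ that contain $K$. Such a facet misses exactly one $e_i$, so its normal is a multiple of $t_i$. These normals span $K^\perp$. Hence every $t_i^\perp$ is a facet of $R$, and $t_1,\dots,t_6$ is a frame of $Q$.

**Step 3.** *After renumbering, $Y_1+X_I$ is an intersection of face spaces for every $I\subseteq\{1,\dots,5\}$.*

By Lemma 3(b), the flat $Y_1+X$ has codimension at most one in a face space $U$. Since $U=(U\cap K)\oplus X$, the space $U\cap K$ is either $Y_1$ or $Y_1\oplus\mathbb Rw$ for some $w$.

In the first case put $H=\mathbb R^n$. In the second, let $H$ be a facet containing $Y_1$ but not $w$. The frame is split, so we may renumber it so that $e_1,\dots,e_5\in H$. Then

$$
Y_1+X_I=U\cap H\cap\bigcap_{i\in\{1,\dots,6\}\setminus I}t_i^\perp
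\qquad\text{for all }I\subseteq\{1,\dots,5\}.
$$

**Step 4.** *The contradiction.*

Apply Lemma 4(a) to the pair $(Q,R)$ and the frame $t_1,\dots,t_5$. The facets of $Q$ are the orthogonal complements of the edges of $R$. We therefore obtain $I\subseteq\{1,\dots,5\}$ with $|I|=3$ such that

$$
\text{every edge }f\text{ of }R\text{ satisfies }\langle t_i,f\rangle\ne0\text{ for at most one }i\in I.
\tag{6}
$$

Put $Z=Y_2\cap(Y_1+X_I)$. By Step 3, $Z$ is an intersection of face spaces. The projection $\pi$ vanishes on $Y_1$ and fixes $X_I$, so

$$
\pi(Z)=(Y_1+Y_2)\cap X_I=Y\cap X_I .
$$

This space has dimension two, because $Y$ is a hyperplane that does not contain $X_I$.

By Lemma 3(c), $Z$ contains a face space of codimension at most one in $Z$. The projection $\pi$ cannot vanish on it. Hence some edge $f\in Z$ satisfies $0\ne\pi(f)\in Y\cap X_I$. By (6), $\pi(f)$ is a nonzero multiple of a single $e_i$. Thus $e_i\in Y$, contrary to Step 1. ∎

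## 4 Conclusions

The box identity of [13] extends to other full-dimensional polytopes, but only through building blocks of bounded dimension. Corollary 2 shows that all but at most 28 coordinates of a Hoffman pair belong to segments and polygons. For any pair that is not a Hoffman pair, one of the two constants can diverge while the other stays bounded. Allowing a constant factor in the identity therefore produces no new pairs.

When one reference polytope is centrally symmetric, the largest dimension of an irreducible Hoffman pair is exactly four. Without symmetry, we have proved only that it lies between 4 and 28. We conjecture that it is four as well. By Theorem 2(b), a counterexample would have to consist of two polytopes neither of which is a belt polytope, as in Example 3.

Our arguments use boundedness and full dimensionality. The corresponding question for unbounded or lower-dimensional reference polyhedra is not addressed here.

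## References

[1] D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* 201 (2023), 133–184.

[2] W. Bonnice and M. Edelstein. Flats associated with finite sets in $\mathbb P^d$. *Nieuw Arch. Wisk.* 15 (1967), 11–14.

[3] T. Buffière and L. Pournin. Many equiprojective polytopes. arXiv:2307.11366.

[4] A. Forsgren. On linear least-squares problems with diagonally dominant weight matrices. *SIAM J. Matrix Anal. Appl.* 17 (1996), 763–788.

[5] J. Geelen and M. E. Kroeker. A Sylvester–Gallai-type theorem for complex-representable matroids. arXiv:2212.03307.

[6] T. Godland and Z. Kabluchko. Projections and angle sums of belt polytopes and permutohedra. arXiv:2009.04186.

[7] D. H. Gutman and J. F. Peña. The condition number of a function relative to a set. *Math. Program.* 188 (2021), 255–294.

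[8] S. Hansen. A generalization of a theorem of Sylvester on the lines determined by a finite point set. *Math. Scand.* 16 (1965), 175–180.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[10] W. Li. The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program. *Linear Algebra Appl.* 187 (1993), 15–40.

[11] J. Oxley. *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[12] J. F. Peña, J. C. Vera, and L. F. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. *Math. Program.* 187 (2021), 79–109.

[13] J. F. Peña, J. C. Vera, and L. F. Zuluaga. Duality of Hoffman constants. arXiv:2312.09858.
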